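\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}

\title{Convergence without Asymmetric Learning:\\
A Short Kernel-Based Proof for Attention on Time Series Forecasting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Ke, Liang, Shi, Song and Yang (\emph{Curse of Attention}, 2024) makes two assertions about a wide attention network trained on time series. The first is that gradient descent converges linearly. The second, called \textbf{Asymmetric Learning}, is that each hidden weight eventually takes the sign of its output weight with high probability. We give a short proof of the first assertion at full strength, under weaker conditions on the width and the learning rate. The proof telescopes one inequality: in each step, the least eigenvalue of the kernel falls by at most a small multiple of the fall in the residual norm. It needs no bound on the distance from initialization. The second assertion is false, so the theorem cannot be proved in full as stated. We show that the probability in question tends to $1/2$ as the width grows, however long the network is trained.
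\end{abstract}

\tableofcontents
\newpage

\section{Introduction}

Transformers are widely used for time series forecasting (TSF), although simple linear predictors outperform many of them on standard benchmarks \cite{zczx23}. Ke, Liang, Shi, Song and Yang \cite{kls24} proposed to explain this through the training dynamics of the network
\begin{align*}
f(x,w,a):=\frac1{\sqrt m}\sum_{r=1}^m a_r\big\langle \mathsf{softmax}(x_d\,w_r\,x),x\big\rangle .
\end{align*}
Here $x\in\R^d$ is a time series, the hidden weights $w_r\in\R$ are trained, and the output weights $a_r\in\{\pm1\}$ are fixed. Their main theorem \cite[Theorem 5.2, formally Theorem I.1]{kls24} says that the training loss decays geometrically, and that $w_r$ eventually has the sign of $a_r$ with probability at least $1-\delta$.

We prove the convergence from two observations. First, the derivatives of a neuron in $w_r$ are multiples of a variance and of a third central moment, so they are bounded on the whole real line. Second, let $\rho_t$ be the norm of the residual and $\lambda_t$ the least eigenvalue of the neural tangent kernel (NTK) at step $t$. If the Jacobian is $K$-Lipschitz and the learning rate is small, then
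\begin{align*}
\lambda_t-4K\rho_t \quad\text{is nondecreasing in } t .
\end{align*}
Thus $\lambda_t\ge\lambda_0-4K\rho_0$ at all times. Since $K$ is of order $m^{-1/2}$, a wide network keeps at least half of its initial eigenvalue, and linear convergence follows.

Our contributions are the following.
\begin{itemize}
\item We prove the convergence assertion (Theorem~\ref{thm:conv_informal}) from a Gaussian tail bound and two short deterministic lemmas. With $n$ samples and $\lambda=\lambda_0$, a width of order $n^2/\lambda^2$ suffices up to logarithms. The width in \cite{kls24} is at least of order $n^7d^2/\lambda^3$.
\item We do not prove the Asymmetric Learning assertion, because it is false. Theorem~\ref{thm:sign_informal} refutes it and gives the correct behavior: with probability tending to one, a hidden weight keeps its initial sign forever.
\end{itemize}

\section{Related Work}

\paragraph{Time Series Forecasting.}
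The comparison between transformers and linear models was brought forward by Zeng et al.\ \cite{zczx23}. Our data model, network and target statement are those of \cite{kls24}. Zhou et al.\ \cite{zwgz25} later studied the failure of transformers at in-context forecasting. We know of no earlier simplification or correction of the main theorem of \cite{kls24}.

\paragraph{Neural Tangent Kernel.}
The NTK is due to Jacot et al.\ \cite{jgh18}. Du et al.\ \cite{dzps19} proved convergence for wide two-layer networks by showing that the weights, and hence the kernel, move little. Chizat et al.\ \cite{cob19} call this lazy training. Our refutation applies that known phenomenon, and the paired and centered initializations below both appear in \cite{cob19}.

The closest earlier results are the general convergence theorems of Oymak and Soltanolkotabi \cite{os19}, Liu, Zhu and Belkin \cite{lzb22}, and Chatterjee \cite{c22}. Like them, we use the descent lemma and Polyak's gradient inequality \cite{p63}. Comparing the length of a step with the fall in the square root of the loss is \L{}ojasiewicz's idea \cite{l63}. Our monotone quantity is a variant of the potential $\frac{\alpha}{4}\|w(t)-w(0)\|+\rho_t$ of \cite[Theorem 2.1]{os19}, where $\alpha$ bounds the least singular value of the Jacobian from below on a ball. We have not seen this variant in the literature.

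\paragraph{Theory for Softmax Attention.}
Wu et al.\ \cite{wlcc23} prove linear convergence for shallow transformers. Arda et al.\ \cite{ace26} analyze projected gradient descent, and use the covariance form of the softmax derivative to obtain bounds independent of the sequence length. Lemma~\ref{lem:deriv} is a scalar instance of this classical property of exponential families.

\section{Background: What Existing Proofs Have to Control}

The proof in \cite{kls24} treats the numerator and denominator of the softmax separately, through a lemma with thirteen parts. It splits the change in the kernel into four terms and the change in the loss into five. It then closes inductions on the loss, the gradients and the weights. Its estimates carry exponential factors and hold only near the initialization.

A shorter route is to insert our Lemma~\ref{lem:deriv} into a general theorem such as \cite[Theorem 2.1]{os19}. That also gives a width of order $n^2/\lambda^2$ up to logarithms, so the better width is due to Lemma~\ref{lem:deriv} alone. However, the theorems of \cite{os19,lzb22,c22} all rest on a trapping argument. One chooses a ball, bounds the conditioning throughout the ball, and proves that the iterates stay inside it. Confinement and convergence depend on each other, so they have to be established together.

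We remove this argument. Lemma~\ref{lem:step_informal} holds whether or not the kernel is well conditioned, so it can simply be summed over $t$. The convergence proof involves no radius and no path length, and its only induction is that the loss does not increase. In exchange we need derivative bounds on the whole parameter space, which softmax provides.

\section{Preliminary: Problem Definition}

Section~\ref{sec:data} recalls the data of \cite{kls24}, and Section~\ref{sec:model} recalls how the network is trained.

\subsection{Task and Data}\label{sec:data}

The state space model $h_{k+1}=\mathcal Ah_k+\mathcal Bu_k$, $u_k=\mathcal C^\top h_k$ has outputs of the form $u_k=\langle\cP_k,h_1\rangle$. Only the features $\cP_k$ matter to us.

\begin{definition}[Data generation, {\cite[Claim 4.2 and Definition 4.3]{kls24}}]\label{def:data}
Let $d\ge2$. Let $\cP_1,\dots,\cP_{d+1}\in\R^N$ be unit vectors with $\langle\cP_d,\cP_{d+1}\rangle=\gamma<1$ and $\langle\cP_k,\cP_d\rangle=0$ for $k<d$. Independently for each $i\in[n]$:
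\begin{itemize}
\item Draw independent vectors $h_i\sim\mathcal N(0,I_N)$ and $\xi_i\sim\mathcal N(0,\sigma^2I_{d+1})$.
\item Set $x_{i,k}:=\langle\cP_k,h_i\rangle+\xi_{i,k}$ for $k\in[d]$, and $y_i:=\langle\cP_{d+1},h_i\rangle+\xi_{i,d+1}$.
\end{itemize}
\end{definition}

Appendix~\ref{app:features} checks that such features exist. For a failure probability $\delta\in(0,0.1)$, put
\begin{align*}
B:=\sqrt{(1+\sigma^2)\log(nN/\delta)},\qquad D:=\sqrt{\log(m/\delta)},\qquad b_*:=\sqrt{2(1+\sigma^2)\log(nNd/\delta)} .
\end{align*}
The parameters $B$ and $D$ are those of \cite{kls24}. Both exceed $1$, and $b_*>2$.

\subsection{Model and Training}\label{sec:model}

{\bf Model.} For $\theta\in\R$, let $\phi_i(\theta):=\langle\mathsf{softmax}(\theta x_{i,d}x_i),x_i\rangle$. The outputs on the training set are
\begin{align*}
\F_i(w):=f(x_i,w,a)=\frac1{\sqrt m}\sum_{r=1}^m a_r\phi_i(w_r).
\end{align*}

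{\bf Training.} The loss is $L(w):=\frac12\|\F(w)-y\|^2$, and the iterates are $w(t+1):=w(t)-\eta\nabla L(w(t))$. We write $\F(t)$ and $L(t)$ for the values at $w(t)$, and $\rho_t:=\|\F(t)-y\|$.

{\bf Assumption: Zero Initial Output.} In \cite{kls24}, $w_r(0)$ is standard Gaussian, $a_r$ is an independent uniform sign, and it is assumed that $\F(0)=0$. Our convergence theorem makes the same assumption and uses nothing else about the law of the initialization. For statements about signs the law matters. If all neurons are independent, then $\F(0)=0$ has probability zero. We therefore cover three readings, each drawn independently of the data.
\begin{itemize}
\item \emph{Paired.} The width is even. Draw $m/2$ neurons independently, and set $w_{r+m/2}(0)=w_r(0)$ and $a_{r+m/2}=-a_r$. Every neuron has the prescribed law, and $\F(0)=0$ exactly.
\item \emph{Centered.} Draw all neurons independently, and subtract the initial output from the model.
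\item \emph{Independent.} Draw all neurons independently, and drop the assumption $\F(0)=0$.
\end{itemize}

\section{Training Convergence by Telescoping}

Section~\ref{sec:ntk} gives the one-step inequality for the kernel. Section~\ref{sec:conv} recalls the target statement and presents our convergence theorem.

\subsection{Neural Tangent Kernel}\label{sec:ntk}

Let $J(w)\in\R^{n\times m}$ be the Jacobian of $\F$, with entries $a_r\phi_i'(w_r)/\sqrt m$. Define
\begin{align*}
H(t):=J(w(t))J(w(t))^\top,\qquad \lambda_t:=\lambda_{\min}(H(t)),\qquad \lambda:=\lambda_0 .
\end{align*}
By Eq.~\eqref{eq:moments} below, this is the kernel used in \cite{kls24}.

{\bf Assumption on NTK.} As in \cite{kls24}, we assume $\lambda>0$. The next lemma does not need this.

\begin{lemma}[One step, informal version of Lemma~\ref{lem:step}]\label{lem:step_informal}
If $J$ is bounded and $K$-Lipschitz and $\eta$ is small, then every step satisfies
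\begin{align*}
\rho_{t+1}^2\le(1-\eta\lambda_t)\rho_t^2
\qquad\text{and}\qquad
\lambda_t-\lambda_{t+1}\le4K(\rho_t-\rho_{t+1}).
\end{align*}
\end{lemma}

\begin{proof}[Proof sketch]
A step of length $\ell$ lowers $\rho_t$ by at least $\sqrt{\lambda_t}\,\ell/2$. It lowers $\lambda_t$ by at most $2K\sqrt{\lambda_t}\,\ell$. The common factor $\sqrt{\lambda_t}\,\ell$ cancels. The full proof is in Appendix~\ref{app:step}.
\end{proof}

\subsection{Training Convergence}\label{sec:conv}

Besides $\F(0)=0$ and $\lambda>0$, the hypotheses of \cite[Theorem I.1]{kls24} are
\begin{align}\label{eq:source}
m\ge\Omega\big(\lambda^{-3}n^7d^2\poly(e^{B^2},e^D)\big),\qquad
\eta\le O\big(\lambda n^{-4}d^{-1}/\poly(e^{B^2},e^D)\big).
\end{align}
Let $v_{\min}$ be the least, over $i$, of the empirical variance of the entries of $x_i$. The theorem asserts:
\begin{itemize}
\item[(C)] With probability at least $1-\delta$, $L(T)\le\epsilon$ for $T\ge\Omega(\frac1{\eta\lambda}\log(nB^2/\epsilon))$.
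\item[(A)] For $t\ge\Omega(\frac m{\eta\lambda v_{\min}})$ and each $s\in\{\pm1\}$, $\Pr[s\,w_r(t)>0\mid a_r=s]\ge1-\delta$.
\end{itemize}
Our first result contains (C).

\begin{theorem}[Informal version of Theorem~\ref{thm:conv}]\label{thm:conv_informal}
With probability at least $1-\delta$ over the data, the following holds. If $\F(0)=0$, $m\ge256n^2b_*^{12}/\lambda^2$ and $\eta\le1/(2nb_*^6)$, then
\begin{align*}
L(T)\le\epsilon\qquad\text{for all }\epsilon>0\text{ and all }T\ge\frac2{\eta\lambda}\log(nB^2/\epsilon).
\end{align*}
These conditions on $m$ and $\eta$ are weaker than Eq.~\eqref{eq:source}.
\end{theorem}

\begin{proof}[Proof sketch]
Summing the second inequality of Lemma~\ref{lem:step_informal} gives $\lambda_t\ge\lambda-4K\rho_0\ge\lambda/2$. The first inequality then gives the rate. The full proof is in Appendix~\ref{app:conv}.
\end{proof}

\section{Asymmetric Learning Fails in the Kernel Regime}

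Section~\ref{sec:sign} refutes (A), and Section~\ref{sec:error} locates the error in its original proof.

\subsection{Hidden Weights Keep Their Signs}\label{sec:sign}

\begin{theorem}[Informal version of Theorem~\ref{thm:sign}]\label{thm:sign_informal}
Fix $n$, $\delta$ and the data distribution, and let $m\to\infty$ and $\eta\to0$. Under each of the three initializations, for $s\in\{\pm1\}$,
\begin{align*}
\Pr[s\,w_r(t)>0\mid a_r=s]\longrightarrow\frac12\qquad\text{uniformly in }r\text{ and }t.
\end{align*}
With the paired initialization and $\eta=1/m$, all hypotheses of \textup{(A)} hold with probability tending to one. Hence \textup{(A)} is false.
\end{theorem}

\begin{proof}[Proof sketch]
The residual decays geometrically, so each weight travels a total distance of order $1/(\lambda\sqrt m)$. We show that $\lambda$ has a positive limit. A given weight is therefore unlikely ever to cross zero, and its initial sign is independent of $a_r$. The full proof is in Appendix~\ref{app:sign}.
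\end{proof}

\subsection{The Error in the Original Proof}\label{sec:error}

Assertion (A) is deduced from \cite[Lemma I.3]{kls24}, which bounds $|\partial L/\partial w_r|$ from below by a positive number independent of $t$. This is incompatible with (C), since the gradient tends to zero with the residual. That lemma relies on \cite[Lemma I.5]{kls24}, which applies Hoeffding's inequality to
\begin{align*}
\sum_{r=1}^m a_r\big(\phi_i(w_r(t))-\phi_i(w_r(0))\big).
\end{align*}
The summands need not be independent or centered, because every update of $w_r$ contains the factor $a_r$. Indeed, the sum tends to $\sqrt m\,y_i$. The bound on weight movement in \cite[Lemma H.4]{kls24} is also at odds with (A).

\section{Discussion}

We consider a natural weakening of (A) in Section~\ref{sec:updates}, and the results derived from (A) in Section~\ref{sec:downstream}.

\subsection{Asymmetry of the Updates}\label{sec:updates}

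Part of the intuition behind (A) is correct. We have
\begin{align*}
a_r\big(w_r(t+1)-w_r(t)\big)=\frac\eta{\sqrt m}\sum_{i=1}^n\big(y_i-\F_i(t)\big)\phi_i'(w_r(t)),
\end{align*}
and $\phi_i'$ is a nonnegative multiple of $x_{i,d}$ by Eq.~\eqref{eq:moments}. So no weight moves against its output sign as long as $x_{i,d}(y_i-\F_i(t))\ge0$ for all $i$. However, a single sign-inconsistent sample prevents the displacements from all staying aligned in a convergent run.

\begin{proposition}
Suppose that $\F(0)=0$ and that $a_r(w_r(t)-w_r(0))\ge0$ for every $r$. Then
\begin{align*}
L(t)\ge\frac12\sum_{i:\,x_{i,d}y_i<0}y_i^2 .
\end{align*}
\end{proposition}

\begin{proof}
The function $x_{i,d}\phi_i$ is nondecreasing, so
\begin{align*}
x_{i,d}\F_i(t)=\frac1{\sqrt m}\sum_{r=1}^m a_rx_{i,d}\big(\phi_i(w_r(t))-\phi_i(w_r(0))\big)\ge0 .
\end{align*}
If $x_{i,d}y_i<0$, it follows that $\F_i(t)y_i\le0$, and hence $(\F_i(t)-y_i)^2\ge y_i^2$.
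\end{proof}

\subsection{Residual Features and Generalization}\label{sec:downstream}

By \cite[Theorem 5.3]{kls24}, with probability $1-\delta$, a trained neuron with $a_r=-1$ gives the last entry of an isotropic Gaussian input no more expected attention than any other entry. This already fails for $d=2$. With $\tau:=(x_2-x_1)/2$, exchangeability of $x_1$ and $x_2$ gives
\begin{align*}
\E[\mathsf{softmax}_2(\theta x_2x)-\mathsf{softmax}_1(\theta x_2x)]
=\E[\tanh(\theta\tau x_2)]
=\tfrac12\E[\tanh(\theta\tau x_2)-\tanh(\theta\tau x_1)].
\end{align*}
The last two arguments differ by $2\theta\tau^2$, so the expression has the sign of $\theta$. The claimed inequality thus holds exactly when $w_r(t)\le0$. Given $a_r=-1$, this has probability tending to $1/2$.

The out-of-distribution lower bound for attention in \cite[Proposition 6.3]{kls24} is also derived from (A), so it needs a different proof. We neither prove nor refute it.

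\section{Conclusion}

The convergence of the attention network of \cite{kls24} follows from two moment bounds and a telescoping sum. The same convergence keeps every weight close to its starting value, which rules out Asymmetric Learning as stated. Any explanation of forecasting failures by the signs of trained weights must therefore use a different initialization or training regime.

\newpage
\appendix
\begin{center}\textbf{\LARGE Appendix}\end{center}

\section{Notations}

We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. For a probability vector $p$, we put $\Var_p(x):=\sum_kp_k(x_k-\langle p,x\rangle)^2$. A \emph{run} is a choice of data, width, initialization and learning rate.

\begin{definition}\label{def:regular}
For $b\ge1$, a run is \emph{$b$-regular} if:
\begin{itemize}
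\item $\max_{i,k}|x_{i,k}|\le b$ and $\rho_0\le\sqrt n\,b$.
\item $\lambda>0$, $\sqrt m\ge16nb^6/\lambda$ and $0<\eta\le1/(2nb^6)$.
\end{itemize}
\end{definition}

The complete proof of (C) consists of Lemmas~\ref{lem:data}, \ref{lem:deriv} and~\ref{lem:step} and Theorem~\ref{thm:conv}.

\section{Data}

\subsection{The Features}\label{app:features}

Definition~\ref{def:data} can be realized for every $\gamma\in(0,1)$. Let $\cP_1,\dots,\cP_d$ be an orthonormal basis of $\R^d$, and let $\cP_{d+1}=\gamma\cP_d+\sqrt{1-\gamma^2}\,\cP_1$. Take $\mathcal B=0$ and $\mathcal C=\cP_1$, and define $\mathcal A$ by $\mathcal A^\top\cP_k=\cP_{k+1}$ for $k\in[d]$.

Two conventions need comment. First, \cite{kls24} writes the noise covariance as $\sigma I$ but computes with $\sigma^2I$, and we follow the computations. Second, \cite[Claim C.2]{kls24} adds an identity that is absent from the main text:
\begin{align*}
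\cP_{d+1}=\frac{d-1}d\cP_d+\frac1{d(d-1)}\sum_{k<d}\cP_k .
\end{align*}
It forces $\|\cP_{d+1}\|^2\le((d-1)^2+1)/d^2<1$, so either the identity or the normalization of $\cP_{d+1}$ must be dropped. Our proofs cover both choices. They use only that $\|\cP_k\|\le1$ for all $k$ and that $\cP_1,\cP_d$ are orthonormal.

\subsection{Bounding the Samples}

\begin{lemma}\label{lem:data}
With probability at least $1-\delta$, we have $\max_{i,k}|x_{i,k}|\le b_*$ and $\max_i|y_i|\le\sqrt2B\le b_*$.
\end{lemma}

\begin{proof}
Each $x_{i,k}$ and $y_i$ is a centered Gaussian of variance at most $1+\sigma^2$. A standard Gaussian $Z$ satisfies $\Pr[|Z|>u]\le\frac12e^{-u^2/2}$ for $u\ge2$. Hence $\Pr[|x_{i,k}|>b_*]\le\delta/(2nd)$ and $\Pr[|y_i|>\sqrt2B]\le\delta/(2n)$. Take a union bound.
\end{proof}

\section{Gradient Descent}

\subsection{Gradient Computations}

\begin{lemma}\label{lem:deriv}
Suppose that $\max_{i,k}|x_{i,k}|\le b$. Then for all $w,w'\in\R^m$:
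\begin{itemize}
\item Part 1. Every entry of $J(w)$ has absolute value at most $b^3/\sqrt m$. Hence $\|J(w)\|\le G:=\sqrt n\,b^3$.
\item Part 2. $\|J(w)-J(w')\|\le K\|w-w'\|$, where $K:=2\sqrt n\,b^5/\sqrt m$.
\end{itemize}
\end{lemma}

\begin{proof}
Omit the index $i$, and let $p=\mathsf{softmax}(\theta x_dx)$, so that $\phi=\langle p,x\rangle$. Differentiating in $\theta$ gives $p_k'=x_dp_k(x_k-\phi)$. Since $\sum_kp_k(x_k-\phi)=0$, we get
\begin{align}\label{eq:moments}
\phi'=x_d\sum_kp_k(x_k-\phi)^2=x_d\Var_p(x),\qquad
\phi''=x_d^2\sum_kp_k(x_k-\phi)^3 .
\end{align}
Now $\Var_p(x)\le b^2$ and $|x_k-\phi|\le2b$, so $|\phi'|\le b^3$ and $|\phi''|\le2b^5$ on all of $\R$. The entry $a_r\phi_i'(w_r)/\sqrt m$ is therefore bounded by $b^3/\sqrt m$, and it changes by at most $2b^5|w_r-w_r'|/\sqrt m$. Both parts follow from $\|\cdot\|\le\|\cdot\|_F$.
\end{proof}

\subsection{One Step of Training}\label{app:step}

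\begin{lemma}[One step, formal version of Lemma~\ref{lem:step_informal}]\label{lem:step}
Suppose that:
\begin{itemize}
\item The Jacobian of $\F:\R^m\to\R^n$ is $K$-Lipschitz and has norm at most $G$ everywhere.
\item The learning rate $\eta>0$ satisfies $\eta(G^2+K\rho_0)\le1$.
\end{itemize}
Then for every $t\ge0$:
\begin{itemize}
\item Part 1. $\rho_{t+1}^2\le(1-\eta\lambda_t)\rho_t^2$.
\item Part 2. $\lambda_t-\lambda_{t+1}\le4K(\rho_t-\rho_{t+1})$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $J=J(w(t))$ and $e=\F(t)-y$, so that the gradient is $g=J^\top e$. Put
\begin{align*}
s_t:=\sqrt{\lambda_t}=\min_{\|v\|=1}\|J^\top v\| .
\end{align*}
This formula shows that $\|g\|\ge s_t\rho_t$ and that $s_t-s_{t+1}\le K\eta\|g\|$.

{\bf Proof of Part 1.} The increment $\Delta=\F(t+1)-\F(t)$ satisfies $\|\Delta\|\le G\eta\|g\|$. By Taylor's theorem, $\|\Delta+\eta Jg\|\le K\eta^2\|g\|^2/2$. So if $\rho_t\le\rho_0$, then
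\begin{align}\label{eq:descent}
\rho_{t+1}^2=\|e+\Delta\|^2\le\rho_t^2-2\eta\|g\|^2+\eta^2(K\rho_t+G^2)\|g\|^2\le\rho_t^2-\eta\|g\|^2 .
\end{align}
In particular $\rho_{t+1}\le\rho_0$, so Eq.~\eqref{eq:descent} holds for every $t$. Now use $\|g\|\ge s_t\rho_t$.

{\bf Proof of Part 2.} If $\rho_t=0$, the iterate does not move and both sides vanish. Otherwise, apply $u^2-v^2\le2u(u-v)$ twice:
\begin{align*}
\lambda_t-\lambda_{t+1}
\le2s_t(s_t-s_{t+1})
\le2K\eta s_t\|g\|
\le2K\frac{\eta\|g\|^2}{\rho_t}
\le2K\frac{\rho_t^2-\rho_{t+1}^2}{\rho_t}
\le4K(\rho_t-\rho_{t+1}),
\end{align*}
where the third step uses $s_t\le\|g\|/\rho_t$ and the fourth uses Eq.~\eqref{eq:descent}.
\end{proof}

\section{Main Result 1: Training Convergence}\label{app:conv}

\begin{theorem}[Formal version of Theorem~\ref{thm:conv_informal}]\label{thm:conv}
Let $\mathcal G$ be the event of Lemma~\ref{lem:data}. It depends only on the data and has probability at least $1-\delta$.
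\begin{itemize}
\item Part 1. Every $b$-regular run satisfies $\lambda_t\ge\lambda/2$ and $L(t)\le(1-\eta\lambda/2)^tL(0)$ for all $t$.
\item Part 2. On $\mathcal G$, every run with $\F(0)=0$, $\lambda>0$, $m\ge256n^2b_*^{12}/\lambda^2$ and $0<\eta\le1/(2nb_*^6)$ is $b_*$-regular. For every $\epsilon>0$, it satisfies $L(T)\le\epsilon$ whenever $T\ge\frac2{\eta\lambda}\log(nB^2/\epsilon)$.
\item Part 3. There is an absolute constant $C$ such that, on $\mathcal G$, the conditions on $m$ and $\eta$ in Part 2 follow from
\begin{align*}
m\ge C\lambda^{-3}n^2de^{B^2},\qquad 0<\eta\le\lambda/(Cnde^{B^2}).
\end{align*}
In particular \textup{(C)} holds, and the polynomial in Eq.~\eqref{eq:source} may be taken to be $e^{B^2}$.
\end{itemize}
\end{theorem}

\begin{proof}
{\bf Proof of Part 1.} Take $G$ and $K$ from Lemma~\ref{lem:deriv}. Then
\begin{align*}
K\rho_0\le2nb^6/\sqrt m\le\lambda/8,\qquad \lambda\le H_{1,1}(0)\le b^6\le G^2 .
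\end{align*}
Thus $\eta(G^2+K\rho_0)\le2\eta G^2\le1$, and Lemma~\ref{lem:step} applies. Summing its Part 2 gives
\begin{align*}
\lambda_t\ge\lambda-4K(\rho_0-\rho_t)\ge\lambda/2 .
\end{align*}
Its Part 1 now gives $L(t+1)\le(1-\eta\lambda/2)L(t)$.

{\bf Proof of Part 2.} On $\mathcal G$ we have $\rho_0=\|y\|\le\sqrt{2n}\,B\le\sqrt n\,b_*$. So the run is $b_*$-regular and $L(0)\le nB^2$. By Part 1, $L(T)\le e^{-\eta\lambda T/2}nB^2\le\epsilon$.

{\bf Proof of Part 3.} Since $1+\sigma^2\le B^2$, we have $b_*^2\le2B^2(1+\log d)$. Hence $256b_*^{18}\le Cde^{B^2}$ for an absolute constant $C$. On $\mathcal G$ we also have $\lambda\le H_{1,1}(0)\le b_*^6$. Therefore
\[
\frac{256n^2b_*^{12}}{\lambda^2}\le\frac{256n^2b_*^{18}}{\lambda^3}\le\frac{Cn^2de^{B^2}}{\lambda^3},
\qquad
\frac1{2nb_*^6}\ge\frac\lambda{2nb_*^{12}}\ge\frac\lambda{Cnde^{B^2}} .\qedhere
\]
\end{proof}

\section{Main Result 2: Failure of Asymmetric Learning}\label{app:sign}

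Nothing in this section is needed for the convergence proof.

\subsection{Movement of the Weights}

\begin{lemma}\label{lem:move}
In a $b$-regular run, for all $r\in[m]$ and $t\ge0$,
\begin{align*}
|w_r(t)-w_r(0)|\le R:=\frac{4nb^4}{\lambda\sqrt m}\le\frac1{4b^2}.
\end{align*}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:deriv}, each column of $J$ has norm at most $\sqrt n\,b^3/\sqrt m$. By Part 1 of Theorem~\ref{thm:conv}, $\rho_\tau\le(1-\eta\lambda/4)^\tau\sqrt n\,b$. Hence
\begin{align*}
|w_r(t)-w_r(0)|\le\eta\frac{\sqrt n\,b^3}{\sqrt m}\sum_{\tau\ge0}\rho_\tau\le\eta\frac{nb^4}{\sqrt m}\cdot\frac4{\eta\lambda}=R .
\end{align*}
The bound on $R$ is the width condition of Definition~\ref{def:regular}.
\end{proof}

\subsection{Positivity of the Limiting Kernel}

Since $\lambda$ is random and depends on $m$, a refutation must show that Eq.~\eqref{eq:source} can be satisfied. As in \cite{dzps19}, we reduce positivity of the kernel to linear independence of the gradient features.

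\begin{lemma}\label{lem:pd}
Fix $n$ and the data distribution, and use any of the three initializations. As $m\to\infty$, $\lambda$ converges in probability to a function $\lambda_\infty$ of the data, and $\lambda_\infty>0$ almost surely.
\end{lemma}

\begin{proof}
Given the data, $H(0)$ is an average of $m$ or $m/2$ i.i.d.\ bounded matrices with mean
\begin{align*}
H^\infty_{i,j}:=\E_{\theta\sim\mathcal N(0,1)}[\phi_i'(\theta)\phi_j'(\theta)] .
\end{align*}
So $\lambda\to\lambda_\infty:=\lambda_{\min}(H^\infty)$ by the law of large numbers. As $H^\infty$ is the Gram matrix of the continuous functions $\phi_i'$, it suffices to show that they are almost surely linearly independent.

The entries $x_{i,1}$ and $x_{i,d}$ are independent nondegenerate Gaussians. So almost surely $x_{i,d}\ne0$ and $x_{i,1}\ne x_{i,d}$. Let $\kappa_i>0$ be the gap between the two largest distinct values among $x_{i,d}x_{i,k}$, $k\in[d]$. With $p=\mathsf{softmax}(\theta x_{i,d}x_i)$, Eq.~\eqref{eq:moments} can be written as
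\begin{align*}
\phi_i'(\theta)=x_{i,d}\sum_{k<l}p_kp_l(x_{i,k}-x_{i,l})^2 .
\end{align*}
As $\theta\to+\infty$, the dominant nonzero terms pair a largest value with a second largest one. Hence $e^{\kappa_i\theta}\phi_i'(\theta)$ has a finite nonzero limit.

Each $\kappa_i$ is the value of one of finitely many quadratic forms $Q$ in a standard Gaussian vector. For $c>0$, the polynomial $Q-c$ is nonzero, so $\Pr[Q=c]=0$. The $\kappa_i$ are thus independent and atomless, and so almost surely distinct. In a nontrivial combination $\sum_iv_i\phi_i'$, the term with the least $\kappa_i$ among those with $v_i\ne0$ dominates as $\theta\to+\infty$. The combination is therefore not identically zero.
\end{proof}

\subsection{The Signs of the Weights}

\begin{theorem}[Formal version of Theorem~\ref{thm:sign_informal}]\label{thm:sign}
Suppose that:
\begin{itemize}
\item The number $n\ge1$, the parameter $\delta\in(0,0.1)$ and the distribution in Definition~\ref{def:data} are fixed.
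\item The initialization is paired, centered or independent.
\item $r\in[m]$ and $s\in\{\pm1\}$.
\end{itemize}
Then:
\begin{itemize}
\item Part 1. At every width, if $\mathcal E$ is the event that the run is $b_*$-regular, then
\begin{align*}
\Pr[s\,w_r(t)>0\text{ for some }t\mid a_r=s]\le0.53+\Pr[\mathcal E^c\mid a_r=s].
\end{align*}
\item Part 2. If $m\to\infty$ and $\eta\to0$, then, uniformly in $r$,
\begin{align*}
\Pr[\sign w_r(t)=\sign w_r(0)\text{ for all }t]\longrightarrow1 .
\end{align*}
Consequently $\Pr[s\,w_r(t)>0\mid a_r=s]\to1/2$ uniformly over all times $t$, including times that depend on the run.
\item Part 3. Use the paired initialization with $\eta=1/m$, and fix any constants and polynomials in Eq.~\eqref{eq:source}. Then $\F(0)=0$, $\lambda>0$, $v_{\min}>0$ and Eq.~\eqref{eq:source} all hold with probability tending to one. The conclusion of \textup{(A)} fails for both values of $s$ at all large even widths.
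\end{itemize}
\end{theorem}

\begin{proof}
In each initialization, $w_r(0)$ is standard Gaussian and independent of $a_r$.

{\bf Proof of Part 1.} Since $b_*>2$, Lemma~\ref{lem:move} shows that on $\mathcal E$ the weight moves by less than $1/16$. So on $\mathcal E$, the inequality $s\,w_r(t)>0$ forces $s\,w_r(0)>-1/16$. The latter has conditional probability at most $\frac12+\frac1{16\sqrt{2\pi}}<0.53$.

{\bf Proof of Part 2.} Let $b:=\max\{1,\max_{i,k}|x_{i,k}|,\rho_0/\sqrt n\}$. For the paired and centered initializations, $\rho_0=\|y\|$. For the independent one, averaging over $a$ gives
\begin{align*}
\E[\F_i(0)^2\mid\text{data},w(0)]=\frac1m\sum_{j=1}^m\phi_i(w_j(0))^2\le\max_kx_{i,k}^2 .
\end{align*}
So in all three cases $b$ is bounded in probability as $m\to\infty$. By Lemma~\ref{lem:pd}, so is $1/\lambda$. Hence the run is $b$-regular with probability tending to one, and $R\to0$ in probability. By Lemma~\ref{lem:move}, for each $c>0$, the probability that $w_r$ ever changes sign is at most
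\begin{align*}
\Pr[\text{the run is not $b$-regular}]+\Pr[R>c]+\Pr[|w_r(0)|\le c]\le o(1)+c .
\end{align*}
Letting $c\to0$ proves the first claim. Conditioning on $a_r=s$ at most doubles this probability, and $\Pr[s\,w_r(0)>0\mid a_r=s]=1/2$. This proves the second claim.

{\bf Proof of Part 3.} Pairing gives $\F(0)=0$. Almost surely $x_{i,1}\ne x_{i,d}$ for every $i$, so $v_{\min}>0$. The quantities $n$, $d$ and $B$ are fixed, and $e^D=m^{o(1)}$. By Lemma~\ref{lem:pd}, $\lambda\to\lambda_\infty>0$ in probability. So $\lambda>0$ and both inequalities in Eq.~\eqref{eq:source} hold with probability tending to one. By Part 2, the probability in (A) tends to $1/2$, whether or not we also condition on these hypotheses. Since $1-\delta>0.9$, the conclusion of (A) fails.
\end{proof}

\end{document}
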